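\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Ga}{\mathsf{Ga}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\deq}{\stackrel{d}{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\title{\bf A short proof of the Geometric limit of\\ Beta-Binomial stick-breaking priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

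\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gil-Leyva, Mena and Nicoleris that Beta-Binomial stick-breaking priors interpolate between the Dirichlet and the Geometric process. The prior is compared directly with the Geometric process built from its own first length variable. The variance of the Binomial distribution controls the error in each weight, and dominated convergence for one numerical series completes the argument. Neither limits of transition kernels nor almost sure representations are needed. The proof covers every choice of the parameters, and gives convergence in total variation with an explicit bound.
\end{abstract}

\noindent
{\it Keywords:} Beta-Binomial Markov chain, Coupling, Dirichlet process, Geometric process, Stick-breaking, Total variation

\section{Introduction}

Many priors of Bayesian nonparametric statistics differ only in the way they divide a unit of mass among random locations. They are laws of proper species sampling processes \citep{P06} on a Polish space $S$,
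\begin{equation}\label{eq:ssp}
\sum_{j\geq 1}\bw_j\delta_{\bxi_j},
\end{equation}
in which the weights have sum one, and the atoms $(\bxi_j)_{j\geq1}$ are i.i.d.\ from a diffuse probability measure $P_0$, independently of the weights. In the stick-breaking construction \citep{S94,IJ01} one chooses length variables $\bv_1,\bv_2,\ldots$ in $[0,1]$ and sets
\begin{equation}\label{eq:sb}
\bw_j=\bv_j\prod_{i<j}(1-\bv_i),\qquad j\geq1.
\end{equation}
Independent $\Be(1,\theta)$ length variables give the Dirichlet process of \citet{F73} with parameters $(\theta,P_0)$. If they all equal a single $\blam\sim\Be(\alpha,\theta)$, the result is the Geometric process of \citet{FMW10} with parameters $(\alpha,\theta,P_0)$.

\citet{GMN20} joined these two models by taking the length variables from a Markov chain with a dependence parameter $\kappa$. Their main result, Theorem 3.2 of that paper, says that the resulting Beta-Binomial stick-breaking (BBSB) prior is a Dirichlet process when $\kappa=0$ and $\alpha=1$, and tends in distribution to the Geometric process as $\kappa\to\infty$. The work lies in the limit. By means of moment generating functions, they show that the transition kernels converge along every convergent sequence of starting points. From this they deduce convergence of the finite-dimensional laws, and then of the whole chain. Finally they pass to an almost sure representation and use the continuity of the map from weights to measures. Six auxiliary lemmas are involved.

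Later work has widened the scope of the result. \citet[Theorem 3.3]{GM23} prove an analogue for exchangeable length variables, and \citet[Theorem 2.4]{GLMP26} give a general convergence theorem for Markov ones. The latter assumes the same convergence of kernels, which must therefore still be verified for the chain at hand. In a different direction, \citet{PDM23} compare a stick-breaking process with the Geometric process that has the same atoms and the same first length variable. They do so through the Kullback--Leibler divergence, for independent and for Dirichlet-driven exchangeable length variables.

We use this last coupling, but estimate the weights directly. Consecutive length variables differ by at most $\kappa^{-1/2}$ in mean, so the $j$th weight differs from its Geometric counterpart by at most $j^2\kappa^{-1/2}$ in mean. Following \citet{S47}, we add up only the amounts by which the weights fall short of the Geometric ones. These amounts are dominated by the Geometric weights themselves, and the limit follows. Thus two elementary estimates take the place of the weak convergence theory of the chain, and no result of the four papers just discussed is used.

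Section~\ref{sec:chain} recalls the chain and states the one estimate we need about it. Section~\ref{sec:prior} contains the theorem and a by-product on the ordering of the weights, and Section~\ref{sec:disc} comments on the scope of the argument. All proofs are in the Appendix.

\section{The Beta-Binomial chain}\label{sec:chain}

Fix $\alpha,\theta>0$ and $\kappa\in\{0,1,\ldots\}$. The \emph{Beta-Binomial chain} with parameters $(\kappa,\alpha,\theta)$, an instance of the construction of \citet{PCW02}, is generated in the order $\bv_1,\bx_1,\bv_2,\bx_2,\ldots$. It starts from $\bv_1\sim\Be(\alpha,\theta)$, and each new variable has the following law given all the earlier ones:
\begin{equation}\label{eq:chain}
\bx_i\sim\Bin(\kappa,\bv_i),\qquad
\bv_{i+1}\sim\Be(\alpha+\bx_i,\theta+\kappa-\bx_i),
\end{equation}
where $\Bin(0,v)=\delta_0$. The sequence $(\bv_i)_{i\geq1}$ is called a \emph{Beta chain}.

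The second law in \eqref{eq:chain} is the posterior of $\bv_i$ given $\bx_i$. Hence the frequency $\bx_i/\kappa$ estimates $\bv_{i+1}$ exactly as well as it estimates $\bv_i$, which forces the two to be close.

\begin{prop}\label{prop:step}
In a Beta chain with parameters $(\kappa,\alpha,\theta)$, every $\bv_i$ has law $\Be(\alpha,\theta)$. If $\kappa\geq1$, then
\[
\Esp|\bv_{i+1}-\bv_i|\leq\frac{1}{\sqrt{\kappa}},\qquad i\geq1.
\]
\end{prop}

The ingredients are classical. The symmetry between $\bv_i$ and $\bv_{i+1}$ is familiar from two-component Gibbs samplers \citep{LWK94}, and the bound on $\bx_i/\kappa-\bv_i$ is the one used by \citet{B12} to prove the Weierstrass theorem. An estimate of the same order can also be read from the correlation computed by \citet[Proposition 2.1]{GMN20}, which motivates the limit there but does not enter its proof.

\section{The stick-breaking prior and its limit}\label{sec:prior}

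The \emph{BBSB prior} with parameters $(\kappa,\alpha,\theta,P_0)$ is the random measure $\bmu^{(\kappa)}$ given by \eqref{eq:ssp} and \eqref{eq:sb} when $(\bv_i)_{i\geq1}$ is a Beta chain with parameters $(\kappa,\alpha,\theta)$. That it has total mass one is a consequence of the equality of the marginals alone.

\begin{prop}\label{prop:proper}
If $\bv_1,\bv_2,\ldots$ have a common law on $(0,1]$, then the weights \eqref{eq:sb} have sum one almost surely.
\end{prop}

For Beta chains this is Proposition 3.1 of \citet{GMN20}, proved there by conditioning on $(\bx_i)_{i\geq1}$. For stationary sequences it is obtained from the ergodic theorem by \citet[Theorem 2.1 and the comments after it]{GLMP26}.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, with $A$ ranging over the Borel sets, for the total variation distance. Parts (i) and (ii) below are the theorem of \citet{GMN20}. The last assertion is the stronger form in which we prove (ii).

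\begin{theo}\label{theo:main}
Let $\alpha,\theta>0$, and let $\bmu^{(\kappa)}$ denote the BBSB prior with parameters $(\kappa,\alpha,\theta,P_0)$.
\begin{itemize}
\item[\emph{(i)}] If $\alpha=1$, then $\bmu^{(0)}$ is a Dirichlet process with parameters $(\theta,P_0)$.
\item[\emph{(ii)}] As $\kappa\to\infty$, $\bmu^{(\kappa)}$ tends in distribution to a Geometric process $\bmu$ with parameters $(\alpha,\theta,P_0)$.
\end{itemize}
Moreover, these random measures can be defined on one probability space so that, with $\blam\sim\Be(\alpha,\theta)$ and $\kappa\geq1$,
\begin{equation}\label{eq:bound}
\Esp\big\|\bmu^{(\kappa)}-\bmu\big\|
\leq\sum_{j\geq1}\min\left\{\Esp\big[\blam(1-\blam)^{j-1}\big],\ \frac{j^2}{\sqrt{\kappa}}\right\},
\end{equation}
and the right side tends to $0$ as $\kappa\to\infty$.
\end{theo}

\citet[Corollary 3.3]{GMN20} also show that $\Prob[\bw_{j+1}<\bw_j]\to1$ as $\kappa\to\infty$, and in their discussion they ask for the rate. The symmetry behind Proposition~\ref{prop:step} gives the following bound, which is not needed for the theorem.

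\begin{prop}\label{prop:order}
For all $j,\kappa\geq1$, the weights of $\bmu^{(\kappa)}$ satisfy
\[
\Prob[\bw_{j+1}\geq\bw_j]\leq4\,\Esp\big[e^{-\kappa\blam^3/27}\big],\qquad\blam\sim\Be(\alpha,\theta).
\]
For fixed $\alpha$ and $\theta$, the right side is $O(\kappa^{-\alpha/3})$.
\end{prop}

\section{Discussion}\label{sec:disc}

The Geometric limit rests on two properties of the length variables: they share a fixed law on $(0,1]$, and $\varepsilon=\sup_i\Esp|\bv_{i+1}-\bv_i|$ tends to zero. For any such sequences the proof gives \eqref{eq:bound} with $\blam=\bv_1$ and with $\varepsilon$ in place of $\kappa^{-1/2}$. It uses neither the Markov property nor the diffuseness of $P_0$. For example, length variables sampled from a Dirichlet process with total mass $\beta$ and base measure $\Be(1,\theta)$ have $\varepsilon\leq\Prob[\bv_1\neq\bv_2]=\beta/(1+\beta)$. This gives the convergence in expected total variation, as $\beta\to0$, that \citet[Section 4.1]{PDM23} note would follow from their Conjecture 1. It does not settle that conjecture, which concerns the Kullback--Leibler divergence.

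The argument is short because the limit is a function of the atoms and of $\bv_1$, so that a copy of it is already present in the model. It does not replace the general theorem of \citet{GLMP26}, which allows other limiting chains and varying base measures. We make no claim that \eqref{eq:bound} or Proposition~\ref{prop:order} is sharp.

\appendix
\section{Appendix}

\subsection{Modes of convergence}\label{ap:conv}

Convergence in distribution of random probability measures refers to the weak topology on the set of Borel probability measures on $S$. This topology is metrized by the L\'evy--Prokhorov distance $d_L$ \citep[Theorem 6.8]{B99}. By definition, $d_L(P,Q)$ is the infimum of those $\varepsilon>0$ for which $P(A)\leq Q(A^\varepsilon)+\varepsilon$ and $Q(A)\leq P(A^\varepsilon)+\varepsilon$ for all Borel $A$, where $A^\varepsilon$ is the $\varepsilon$-neighbourhood of $A$. As $A\subseteq A^\varepsilon$, we have $d_L(P,Q)\leq\|P-Q\|$. Therefore $\Esp\|\bmu^{(\kappa)}-\bmu\|\to0$ implies $\bmu^{(\kappa)}\to\bmu$ in probability, and hence in distribution. The total variation distance is measurable because its supremum may be restricted to a countable generating algebra.

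\subsection{Proof of Proposition \ref{prop:step}}

Suppose that $\bv_i\sim\Be(\alpha,\theta)$, as is true for $i=1$. By Bayes' rule, the law of $\bv_i$ given $\bx_i$ is $\Be(\alpha+\bx_i,\theta+\kappa-\bx_i)$, which is also the law of $\bv_{i+1}$ given $\bx_i$. Thus
\begin{equation}\label{eq:sym}
(\bv_{i+1},\bx_i)\deq(\bv_i,\bx_i).
\end{equation}
By induction, $\bv_i\sim\Be(\alpha,\theta)$ and \eqref{eq:sym} hold for every $i$. For $\kappa\geq1$, the triangle inequality, \eqref{eq:sym}, the Cauchy--Schwarz inequality and the Binomial variance give
\[
\Esp|\bv_{i+1}-\bv_i|
\leq2\,\Esp\Big|\frac{\bx_i}{\kappa}-\bv_i\Big|
\leq2\sqrt{\frac{\Esp[\bv_i(1-\bv_i)]}{\kappa}}
\leq\frac{1}{\sqrt{\kappa}}.\tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{prop:proper}}

The sum of the weights telescopes: $1-\sum_{i<j}\bw_i=\prod_{i<j}(1-\bv_i)=\bw_j/\bv_j$. So the series $\sum_i\bw_i$ converges, whence $\bw_j\to0$, and $\br=1-\sum_i\bw_i$ satisfies $0\leq\br\leq\bw_j/\bv_j$ for every $j$. Since $\bv_j\deq\bv_1$, for any $\varepsilon,\delta>0$ we get
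\[
\Prob[\br>\varepsilon]\leq\Prob[\bw_j>\varepsilon\delta]+\Prob[\bv_1\leq\delta].
\]
Letting $j\to\infty$ and then $\delta\to0$ shows that $\br=0$ almost surely.\hfill$\square$

\subsection{Proof of Theorem \ref{theo:main}}

(i) If $\kappa=0$, every $\bx_i$ vanishes, so by \eqref{eq:chain} the $\bv_i$ are i.i.d.\ $\Be(1,\theta)$. This is the construction of the Dirichlet process by \citet{S94}, whose proof is recalled in Section~\ref{ap:seth} for completeness.

\medskip\noindent
(ii) For all $\kappa$, use the same atoms $(\bxi_j)_{j\geq1}$ and start the chain at the same $\bv_1=\blam\sim\Be(\alpha,\theta)$. Then
\[
\bmu=\sum_{j\geq1}\bg_j\delta_{\bxi_j},\qquad\bg_j=\blam(1-\blam)^{j-1},
\]
is a Geometric process with parameters $(\alpha,\theta,P_0)$.

Fix $\kappa\geq1$. Both $\bw_j$ and $\bg_j$ are products of $j$ factors in $[0,1]$, and their $i$th factors differ by $|\bv_i-\bv_1|$. Changing one factor at a time and applying Proposition~\ref{prop:step}, we obtain
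\begin{equation}\label{eq:weights}
\Esp|\bg_j-\bw_j|\leq\sum_{i=1}^{j}\Esp|\bv_i-\bv_1|
\leq\sum_{i=1}^{j}\frac{i-1}{\sqrt{\kappa}}\leq\frac{j^2}{\sqrt{\kappa}}.
\end{equation}
Since $\bw_j\geq0$, every Borel set $A$ satisfies
\[
\bmu(A)-\bmu^{(\kappa)}(A)=\sum_{j:\,\bxi_j\in A}(\bg_j-\bw_j)
\leq\sum_{j\geq1}\min\big\{\bg_j,|\bg_j-\bw_j|\big\}.
\]
Both measures have mass one by Proposition~\ref{prop:proper}, so replacing $A$ by its complement changes the sign of the left side. The right side therefore bounds $\|\bmu^{(\kappa)}-\bmu\|$. Taking expectations and using \eqref{eq:weights} gives \eqref{eq:bound}.

The $j$th term of the series in \eqref{eq:bound} tends to $0$ as $\kappa\to\infty$. It is at most $\Esp[\bg_j]$, which does not depend on $\kappa$, and $\sum_j\Esp[\bg_j]=1$. By dominated convergence the series tends to $0$, and (ii) follows by Section~\ref{ap:conv}.\hfill$\square$

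\subsection{Proof of Proposition \ref{prop:order}}

Write $a=\bv_j$, $b=\bv_{j+1}$ and $p=\bx_j/\kappa$. Almost surely, $\bw_{j+1}\geq\bw_j$ is equivalent to $b-a\geq ab$, and in that case
\[
a^2+b^2=(b-a)^2+2ab\leq3(b-a)\leq3|p-a|+3|p-b|.
\]
Hence $|p-a|\geq a^2/3$ or $|p-b|\geq b^2/3$, and by \eqref{eq:sym} these two events are equally likely. Chernoff's inequality \citep[Corollary 4.6]{MU05} states that $\Prob[|\bx/\kappa-v|\geq\delta v]\leq2e^{-\kappa v\delta^2/3}$ for $\bx\sim\Bin(\kappa,v)$ and $0<\delta<1$. Applied given $\bv_j=v$, with $\delta=v/3$, it bounds the probability of each event by $2\,\Esp[e^{-\kappa\blam^3/27}]$. Finally, on $(0,1/2]$ the density of $\blam$ is at most $Cv^{\alpha-1}$ for some $C=C(\alpha,\theta)$, so
\[
\Esp\big[e^{-\kappa\blam^3/27}\big]
\leq C\kappa^{-\alpha/3}\int_0^\infty t^{\alpha-1}e^{-t^3/27}\,dt+e^{-\kappa/216}.\tag*{$\square$}
\]

\subsection{Sethuraman's representation}\label{ap:seth}

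The following argument is that of \citet{S94}. Let the $\bv_i$ be i.i.d.\ $\Be(1,\theta)$, let $A_1,\ldots,A_m$ be a Borel partition of $S$, and set $a_l=\theta P_0(A_l)$ and $\bz_j=(\delta_{\bxi_j}(A_l))_{l\leq m}$. We must show that $\sum_j\bw_j\bz_j\sim\Dir(a)$. Sets with $a_l=0$ almost surely contain no atom, so we may assume that every $a_l$ is positive.

Let $\by\sim\Dir(a)$ be independent of everything else, and let $e_l$ be the $l$th unit vector. Take independent $\bm{\gamma}_l\sim\Ga(a_l,1)$ and $\bm{\eta}\sim\Ga(1,1)$. The sum $\mathbf{s}=\sum_l\bm{\gamma}_l$ has law $\Ga(\theta,1)$ and is independent of $\bm{\gamma}/\mathbf{s}$, so $(\bv_1,\by)\deq(\bm{\eta}/(\bm{\eta}+\mathbf{s}),\bm{\gamma}/\mathbf{s})$. Therefore
\[
\bv_1e_l+(1-\bv_1)\by\deq\frac{\bm{\eta}e_l+\bm{\gamma}}{\bm{\eta}+\mathbf{s}}\sim\Dir(a+e_l).
\]
This law has density $\theta y_l/a_l$ with respect to $\Dir(a)$. Averaging with the probabilities $\Prob[\bz_1=e_l]=a_l/\theta$ gives the density $\sum_ly_l=1$, that is, $\bv_1\bz_1+(1-\bv_1)\by\deq\by$. By iteration,
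\[
\sum_{j\leq n}\bw_j\bz_j+\Big(1-\sum_{j\leq n}\bw_j\Big)\by\sim\Dir(a),\qquad n\geq1,
\]
and by Proposition~\ref{prop:proper} the left side tends almost surely to $\sum_j\bw_j\bz_j$.\hfill$\square$

\end{document}
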